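# A SHORT PROOF OF THE BRAESS–DETTE THEOREMS ON THE SUPPORT OF MAXIMIN AND BAYESIAN OPTIMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

For regression models with one nonlinear parameter, Braess and Dette gave conditions on the local $D$-optimal designs under which standardized maximin and Bayesian $D$-optimal designs need arbitrarily many support points as the parameter interval grows. In the Bayesian case the prior must also dominate a fixed multiple of the uniform distribution on a suitable scale. We derive both theorems from one short argument, which covers every dimension of the information matrix and the refinement for minimally supported local designs. The argument gives explicit lower bounds for the number of support points. It also shows that the polynomial decay of the efficiency assumed in the maximin theorem is enough for the Bayesian theorem, where decay of exponential type had been required.

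**1. Robust designs for nonlinear models.** Let independent responses from an exponential family have mean $\eta(x,\theta)$, where the experimental condition $x$ is chosen from a compact set $\mathcal X$ and $\theta\in\mathbb R^m$ is unknown. One observation at $x$ carries the information $I(x,\theta)=f(x,\theta)f^T(x,\theta)$, with $f=\operatorname{Var}[Y|x]^{-1/2}\,\partial\eta/\partial\theta$. By a design we mean a finitely supported probability measure $\xi$ on $\mathcal X$, and we put

$$M(\xi,\theta)=\sum_x \xi(\{x\})\,f(x,\theta)f^T(x,\theta). \tag{1.1}$$

A maximizer of the determinant $|M(\xi,\theta)|$ is a local $D$-optimal design. To avoid relying on one guess for $\theta$, one can maximize the prior mean of $\log|M(\xi,\theta)|$, as in [4, 8], or the smallest efficiency over a range of parameters, as in [5, 6]. The solutions are called Bayesian and standardized maximin $D$-optimal designs, respectively.

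In computations these designs gain support points as the knowledge of $\theta$ becomes vaguer; see [4, 6] and, for recent examples, [7]. Braess and Dette [3] proved that their number is unbounded under the conditions recalled below, and we know of no other proof of their two theorems. A related question for least favorable priors in the bounded normal mean problem is studied by different methods in [1].

The proof in [3] attaches finitely many parameter values to a design, orders them and examines the gaps between them. For the maximin criterion it evaluates the design in the largest gap, treating $m=1$, general $m$ and minimally supported local designs in turn. For the Bayesian criterion it integrates a bound for the logarithmic efficiency across every gap and optimizes the gap lengths by convexity. This second argument is written out for $m=1$ and the identity scale.

Here the ordering, the integration over gaps and the optimization are removed, and one proof serves for both criteria. A union bound shows that a design with few points is poor on half of the parameter interval. Another design is moderately good everywhere, which settles the maximin case. The average of the two designs loses at most a factor $2^m$ anywhere and gains a large factor on that half, which settles the Bayesian case.

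The use of the Cauchy–Binet formula and the moderately good design, including the role of common support points, are taken from [3]. What we add is the passage to half of the interval and the averaging step. Averaging an optimizer with a competitor is a familiar device in nonparametric maximum likelihood; see, for example, [9]. Its effect here parallels the observation of Bell and Cover [2] that a log-optimal portfolio is seldom beaten by a large factor.

Section 2 lists the assumptions. The maximin and Bayesian results are stated and illustrated in Sections 3 and 4, and Section 5 concludes. The complete proof is Appendix A.1.

**2. Preliminaries.** As in [3], the design problem is supposed to depend on a single component $\beta$ of $\theta$, which ranges over an interval $\mathcal B=[\beta_{\min},\beta_{\max}]$. For every $\beta$ fix a local $D$-optimal design $\xi[\beta]$, with $|M(\xi[\beta],\beta)|>0$, and write

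$$R(\xi,\beta)=\frac{|M(\xi,\beta)|}{|M(\xi[\beta],\beta)|}\in[0,1],\qquad Q(\beta,t)=R(\xi[t],\beta). \tag{2.1}$$

The standardized maximin criterion and the Bayesian criterion with prior $\pi$ are

$$\Phi(\xi)=\inf_{\beta\in\mathcal B}R(\xi,\beta),\qquad \Psi(\xi)=\int_{\mathcal B}\log R(\xi,\beta)\,\pi(d\beta). \tag{2.2}$$

The standardization in $\Psi$ subtracts a term that does not involve $\xi$. Our proof applies equally to $\int\log|M(\xi,\beta)|\,\pi(d\beta)$ whenever the maximum of this integral is finite.

Distances between parameters are measured by a *scale*, that is, a continuous nondecreasing function $\ell:\mathcal B\to\mathbb R$. The length of the interval on this scale is

$$B=\ell(\beta_{\max})-\ell(\beta_{\min})\in(0,\infty).$$

Infinite endpoints are allowed as long as $B$ is finite. For an $m$-element set $A=\{x_1,\dots,x_m\}\subset\mathcal X$, let

$$I_m(A,\beta)=\det\big(f(x_1,\beta),\dots,f(x_m,\beta)\big)^2 .$$

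We need three conditions, which are (2.4), (2.5) and (2.9) in [3].

ASSUMPTION 2.1. There are a positive nonincreasing function $\varphi$ on $(0,\infty)$ and constants $\lambda,c_0>0$ with the following properties.

(i) For $\beta,t\in\mathcal B$ with $\ell(\beta)\ne\ell(t)$,

$$Q(\beta,t)\le\varphi(|\ell(\beta)-\ell(t)|). \tag{2.3}$$

(ii) For $\beta,t\in\mathcal B$ with $|\ell(\beta)-\ell(t)|\le\lambda$,

$$Q(\beta,t)\ge\tfrac12. \tag{2.4}$$

(iii) For every $m$-element set $A\subset\mathcal X$ there are $t_1,\dots,t_m\in\mathcal B$ such that

$$I_m(A,\beta)\le c_0\sum_{j=1}^m|M(\xi[t_j],\beta)|\qquad\text{for all }\beta\in\mathcal B. \tag{2.5}$$

Positivity and monotonicity of $\varphi$ cost no generality. Each theorem in [3] bounds $\varphi$ by a positive decreasing function of $|z|$, and we may take that bound as $\varphi$.

Throughout, $d$ may be taken to be $m$. If every $\xi[\beta]$ has exactly $m$ support points, and $m_\eta<m$ of these are the same for all $\beta$, then $d$ may also be taken to be $m-m_\eta$. Statements about large $B$ are understood with the constants held fixed. The scale, the prior and the model may otherwise vary with $\mathcal B$.

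**3. Standardized maximin $D$-optimal designs.** The choices $d=m$ and $d=m-m_\eta$ in the next result give the two assertions of Theorem 3.1 in [3].

THEOREM 3.1. *Under Assumption* 2.1, *the number $N$ of support points of any standardized maximin $D$-optimal design satisfies*

$$2mc_0\,\lceil B/\lambda\rceil^{d}\;\varphi\Big(\frac{B}{4N^m}\Big)\ge 1. \tag{3.1}$$

*Suppose in addition that*

$$\varphi(z)\le c_1z^{-\gamma}\qquad\text{with } c_1>0,\ \gamma>d. \tag{3.2}$$

*Then, for $B\ge\lambda$,*

$$N\ge c\,B^{(\gamma-d)/(m\gamma)}, \tag{3.3}$$

*where $c>0$ depends only on $m,d,\gamma,\lambda,c_0,c_1$. In particular, $N$ exceeds any prescribed number once $B$ is large enough.*

Inequality (3.1) compares two numbers. For every $N$-point design, $R$ is at most $mc_0\varphi(B/(4N^m))$ on half of the interval. For an equal mixture of $n=\lceil B/\lambda\rceil$ suitable local designs, $R$ is at least $1/(2n^d)$ everywhere. Both facts are proved in the Appendix.

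EXAMPLE 3.2. Take $\eta(x,\beta)=e^{-\beta x}$ with standard normal errors, $\mathcal X=[0,1]$ and $\mathcal B=[1,\beta_{\max}]$. Example 3.2 of [3] verifies Assumption 2.1 with $\ell=\log$, $\varphi(z)=e^{2-2z}$, $\lambda=\log2$ and $c_0=1$. Thus (3.1) becomes

$$N\ge\frac{\log\beta_{\max}}{4+2\log\big(2\lceil\log_2\beta_{\max}\rceil\big)},$$

and the support grows at least at the rate $\log\beta_{\max}/\log\log\beta_{\max}$.

**4. Bayesian $D$-optimal designs.** For the Bayesian criterion the prior must not neglect any part of the interval. We use condition (4.3) of [3]: for some constant $c_3>0$,

$$\pi(E)\ge\frac{c_3}{B}\int_E\ell(d\beta)\qquad\text{for all measurable }E\subset\mathcal B. \tag{4.1}$$

THEOREM 4.1. *Under Assumption* 2.1 *and* (4.1), *the number $N$ of support points of any Bayesian $D$-optimal design satisfies*

$$2mc_0\,\lceil B/\lambda\rceil^{d}\;\varphi\Big(\frac{B}{4N^m}\Big)\ge 4^{-m/c_3}. \tag{4.2}$$

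*If* (3.2) *holds as well, then* (3.3) *holds for $B\ge\lambda$, with $c$ now depending also on $c_3$. In particular, $N$ then exceeds any prescribed number once $B$ is large enough.*

Theorem 4.1 of [3] assumes $\varphi(z)\le c_1e^{-z^\alpha}$ for some $\alpha>0$. Since $z^{m+1}e^{-z^\alpha}$ is bounded, this implies (3.2) with $\gamma=m+1$ and another constant $c_1$. That theorem is therefore a special case of ours. Under its hypothesis, taking logarithms in (4.2) gives the better bound $N^m\ge c'B/(\log B)^{1/\alpha}$ for large $B$, with a constant $c'>0$.

EXAMPLE 4.2. Let $\eta(x,\beta)=\arctan(x-\beta)$ with standard normal errors, $\mathcal X=\mathcal B=[0,B]$, $\ell(\beta)=\beta$ and the uniform prior. The design $\xi[\beta]$ is the point mass $\delta_\beta$, and

$$Q(\beta,t)=\big(1+(\beta-t)^2\big)^{-2}.$$

This decay is not of exponential type. However, our conditions hold with $\varphi(z)=z^{-4}$, $\lambda=1/2$ and $c_0=c_3=1$. Hence a Bayesian $D$-optimal design has at least $cB^{3/4}$ support points for $B\ge1/2$.

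EXAMPLE 4.3. An artificial family of models, which depends on $B$, shows that for $m=d=1$ the exponent $\gamma=1$ is insufficient for either criterion. Keep $\mathcal X$, $\mathcal B$, $\ell$ and $\pi$ from Example 4.2, let $B\ge4$ and put

$$I(0,\beta)=\max\{1-\beta,\,2/B\},\qquad I(x,\beta)=\max\{1-|x-\beta|,\,0\}\quad(x>0).$$

This is the information for $\eta(x,\beta)=\int_0^\beta I(x,s)^{1/2}ds$ with standard normal errors. Again $\xi[\beta]=\delta_\beta$, and $Q(\beta,t)=I(t,\beta)$. Assumption 2.1 holds with $\varphi(z)=2/z$, $\lambda=1/2$ and $c_0=1$.

For every $x$, the mean of $I(x,\cdot)$ over $[1,B]$ is at most $2/B=\Phi(\delta_0)$, so $\delta_0$ maximizes $\Phi$. For every $x$, the prior mean of $I(x,\cdot)/I(0,\cdot)$ is at most $1$, so $\log y\le y-1$ shows that $\delta_0$ maximizes $\Psi$. Thus a one-point design is optimal for both criteria, however large $B$ is.

REMARK 4.4. In [3] the stronger decay required in the Bayesian theorem is offered as an explanation of why Bayesian designs tend to have fewer points than maximin designs. Theorem 4.1 shows that this requirement can be dropped. The position of the prior relative to the scale does enter the bound. In Example 3.2, condition (4.1) holds with $c_3=1$ if $\log\beta$ is uniformly distributed. If $\beta$ itself is uniformly distributed, as in Table 2 of [3], the best constant is $c_3=\log\beta_{\max}/(\beta_{\max}-1)$. This tends to zero, so the theorem gives no growth for that prior.

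**5. Conclusions.** The two theorems of Braess and Dette follow from the same comparison of two designs. Under Assumption 2.1 and the prior condition (4.1), the resulting inequalities (3.1) and (4.2) differ only by a constant factor, and the same polynomial decay forces both supports to grow. These are lower bounds. They do not determine the true rate of growth in a given model, nor which of the two optimal designs has more points.

## APPENDIX: PROOFS

**A.1. Proof of Theorems 3.1 and 4.1.** The Cauchy–Binet formula states that, for a matrix $F$ with $m$ rows, $|FF^T|$ is the sum of the squares of the $m\times m$ minors of $F$. For any design $\nu$ it gives

$$|M(\nu,\beta)|=\sum_A\nu^A\,I_m(A,\beta),\qquad \nu^A=\prod_{x\in A}\nu(\{x\}), \tag{A.1}$$

where $A$ runs over the $m$-element subsets of $\mathcal X$. All terms are nonnegative, and $\sum_A\nu^A\le(\sum_x\nu(\{x\}))^m=1$.

Let $\xi$ be optimal for one of the two criteria, with $N$ support points, and put

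$$r=\frac{B}{4N^m},\qquad u=mc_0\,\varphi(r),\qquad n=\lceil B/\lambda\rceil,\qquad v=\frac1{2n^d}.$$

(A) *The design $\xi$ is poor on half of the interval.* Condition (2.5) assigns $m$ parameters to each $m$-element subset of the support of $\xi$. Together these form a set $T$ with at most $m\binom Nm\le N^m$ elements. Let

$$E=\{\beta\in\mathcal B:\ |\ell(\beta)-\ell(t)|\ge r\text{ for all }t\in T\}.$$

Each $t\in T$ excludes an interval of $\ell$-length at most $2r$, so $\int_E\ell(d\beta)\ge B-2rN^m=B/2$. By (A.1), (2.5) and (2.3),

$$R(\xi,\beta)\le\sum_A\xi^A\,mc_0\,\varphi(r)\le u\qquad(\beta\in E). \tag{A.2}$$

(B) *A mixture is moderately good everywhere.* Cut the range of $\ell$ into $n$ equal pieces, choose $\beta_j\in\mathcal B$ with $\ell(\beta_j)$ in the $j$th piece and put $\zeta=n^{-1}\sum_{j=1}^n\xi[\beta_j]$. Then

$$\zeta^A\ge n^{-d}\,\xi[\beta_j]^A\qquad\text{for all }A\text{ and }j.$$

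For $d=m$ this holds because each of the $m$ weights in the product shrinks by at most a factor $n$. For $d=m-m_\eta$, only the support of $\xi[\beta_j]$ need be considered as $A$. Every local design then has equal weights $1/m$, since its weights maximize the single product in (A.1). Hence the weights of the $m_\eta$ common points do not shrink at all.

Every $\beta$ satisfies $|\ell(\beta)-\ell(\beta_j)|\le\lambda$ for some $j$. So (A.1) and (2.4) give

$$R(\zeta,\beta)\ge n^{-d}Q(\beta,\beta_j)\ge v\qquad(\beta\in\mathcal B). \tag{A.3}$$

(C) *Comparison.* If $\xi$ maximizes $\Phi$, then $v\le\Phi(\zeta)\le\Phi(\xi)\le u$, because $E$ is not empty. This is (3.1).

If $\xi$ maximizes $\Psi$, then $\Psi(\xi)$ is finite, since $\log v\le\Psi(\zeta)\le\Psi(\xi)\le0$. Let $\bar\xi=(\xi+\zeta)/2$. By (A.1),

$$R(\bar\xi,\beta)\ge2^{-m}\max\{R(\xi,\beta),R(\zeta,\beta)\}.$$

The maximum is at least $R(\xi,\beta)$ everywhere, and by (A.2) and (A.3) it is at least $(v/u)R(\xi,\beta)$ on $E$. Taking logarithms and integrating, we get

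$$0\ge\Psi(\bar\xi)-\Psi(\xi)\ge-m\log2+\pi(E)\log(v/u).$$

As $\pi(E)\ge c_3/2$ by (4.1), it follows that $v/u\le4^{m/c_3}$. This is (4.2).

Finally, assume (3.2) and $B\ge\lambda$, so that $n\le2B/\lambda$. With $K=1$ or $K=4^{m/c_3}$, respectively, the two inequalities give

$$\Big(\frac{B}{4N^m}\Big)^{\gamma}\le2Kmc_0c_1\Big(\frac{2B}{\lambda}\Big)^{d}.$$

Solving for $N$ yields (3.3). $\square$

**A.2. A comment on several nonlinear parameters.** The interval was used only to estimate the size of $E$ and to choose the points $\beta_j$. Suppose instead that $\mathcal B$ is a cube of side $B$ in $\mathbb R^p$, and that Assumption 2.1 holds with $\|\beta-t\|_\infty$ in place of $|\ell(\beta)-\ell(t)|$. In the Bayesian case suppose also that $\pi$ dominates $c_3$ times the uniform distribution on $\mathcal B$. Take

$$r=\frac{B}{4N^{m/p}},\qquad n=\lceil B/\lambda\rceil^p .$$

Step (A) then excludes a volume of at most $N^m(2r)^p\le B^p/2$. Step (B) uses one point from each of $n$ equal subcubes, and step (C) again gives $v\le Ku$. Consequently, if $\varphi(z)\le c_1z^{-\gamma}$ with $\gamma>pd$, the number of support points tends to infinity with $B$ for both criteria.
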